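\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Capacity Theorem for the Two-Hop Half-Duplex Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zlatanov, Jamali, and Schober expressed the capacity of the two-hop half-duplex (HD) relay channel as a maximum over the fraction of time in which the relay transmits. Their converse rests on the capacity theorem for the degraded relay channel, and their code makes the source follow the relay's listening schedule symbol by symbol. We prove their theorem from first principles for the same model: a discrete memoryless, physically degraded channel with finite alphabets and no direct link. In our proof, the source ignores the schedule. The relay's transmissions then act as random erasures on the first hop, and the mutual information that survives them is exactly the first term of the capacity formula. Achievability thus reduces to two uses of one point-to-point lemma, which follows from Markov's inequality and the law of large numbers. The converse consists of Fano's inequality and two chain-rule expansions. No relay coding theorem, typical set, or count of listening slots is needed.
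\end{abstract}

\section{Introduction}
In a two-hop relay channel, a source can reach its destination only through a relay. A full-duplex relay may listen while it transmits, whereas a half-duplex (HD) relay hears the source only when it is silent. Kramer \cite{kramer} showed that an HD relay can convey information through the timing of its silences, and that the theory of Cover and El Gamal \cite{cover} applies once silence is regarded as an input symbol. For a physically degraded channel without a direct link, this gives the capacity as
\begin{equation}\label{eq:known}
\max_{p(x_1,x_2)}\min\{I(X_1;Y_1|X_2),\,I(X_2;Y_2)\},
\end{equation}
where $X_1,X_2$ are the inputs of source and relay, and $Y_1,Y_2$ are the outputs at relay and destination. Vijayakumaran, Wong, and Lok \cite{vwl} adapted the block Markov code of \cite{cover} to degraded HD channels with a direct link, and Lutz, Hausl, and K\"otter \cite{lutz} found the capacity of noise-free HD cascades.

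Zlatanov, Jamali, and Schober \cite{zjs} obtained the explicit formula which we restate as Theorem~\ref{thm}. For the converse, they quote the upper bound \eqref{eq:known} and simplify it. For achievability, their source reconstructs the relay's codeword and inserts a shorter codeword of its own at the zero positions. The number of zeros is random, so some source codewords are cut short, and an appendix of the extended version \cite{ext} shows that a typicality decoder tolerates this.

The shortest alternative that we can assemble from published theorems combines the cut-set bound with the multihop lower bound \cite[Ch.~16]{egk}. Written out in full, this route needs typical sets, the packing lemma, independent codebooks for each block, and a time-sharing argument for the joint input distribution. The two bounds must then be shown to meet.

In this paper, we prove the theorem without this machinery. The proof has three steps.
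\begin{enumerate}
\item The source transmits continuously, regardless of the relay. If the relay's symbols are drawn independently, the first hop becomes an ordinary memoryless channel with erasures, whose mutual information is already the required one. Nothing has to be inserted, counted, or truncated.
\item Each hop is then covered by the same short point-to-point lemma, and one pair of codebooks serves all blocks.
\item In the converse, we condition on what the relay has heard so far, which determines whether it is listening. Only the distribution of the relay's input has to be averaged.
\end{enumerate}

The individual tools are known. The block structure is that of multihop relaying \cite[Sec.~16.4]{egk}. Guo and Zhang \cite{guo} treated a node's own transmissions as erasures, with on-off patterns assigned to the nodes as signatures; here the pattern is part of the relay's codeword. Lemma~\ref{lem} is Shannon's random coding theorem, with the proof by Markov's inequality given by Lomnitz and Feder \cite{lf} (see also the random-coding union bound of \cite{ppv}). The converse applies the usual argument for channels with feedback \cite[Sec.~7.12]{ct} to each hop. Our contribution is the reduction of the theorem to these few steps. Like Theorem~1 of \cite{zjs}, our result concerns finite alphabets; we do not treat the Gaussian application given there.

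\section{System Model}\label{sec:model}
We use the model of \cite{zjs} and write its assumptions as formulas.

\subsection{Channel Model}
The alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y_1,\mathcal Y_2$ are finite. The channel is memoryless: given the current inputs, the message, and all earlier symbols, the current outputs have the probability mass function (PMF) $p(y_1,y_2|x_1,x_2)$. There is no direct link, and the channel is physically degraded, i.e.,
\begin{align}
p(y_2|x_1,x_2)&=p(y_2|x_2),\label{eq:nolink}\\
p(y_1,y_2|x_1,x_2)&=p(y_1|x_1,x_2)\,p(y_2|y_1,x_2).\label{eq:deg}
\end{align}
Degradedness is invoked in the converse of \cite{zjs}. Both conditions hold when the two links have independent noise, that is, when the channel is $p(y_1|x_1,x_2)p(y_2|x_2)$.

A code of length $n$ carries a message $W$, uniform on a finite set $\mathcal W$. At time $i$, the source sends $X_{1i}=x_{1i}(W)$ and the relay sends $X_{2i}=x_{2i}(Y_1^{i-1})$. The destination estimates $W$ from $Y_2^n$, with error probability $P_e$. A rate $R$ is achievable if there is a sequence of codes with $P_e\to0$ and $\liminf_n\frac1n\log|\mathcal W|\ge R$. The capacity is the supremum of the achievable rates. Logarithms are to base 2.

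\subsection{The HD Constraint}
The set $\mathcal X_2$ contains the symbol $0$, which stands for silence, and at least one other symbol. The HD constraint is
\begin{equation}\label{eq:hd}
X_2\ne0\ \Longrightarrow\ Y_1=0 .
\end{equation}
The PMFs on $\mathcal X_2$ are exactly those of the form
\begin{equation}\label{eq:split}
q=(1-P_U)\,\delta+P_U\,p_V ,
\end{equation}
where $P_U\in[0,1]$ is the probability that the relay transmits, $\delta$ is the point mass at $0$, and $p_V$ is a PMF on $\mathcal X_2\setminus\{0\}$.

\subsection{Mutual Information}
Let $J(q)$ denote $I(X_2;Y_2)$ when $X_2$ has PMF $q$, and define
\begin{align}
C_1&=\max_{p(x_1|x_2=0)}I(X_1;Y_1|X_2=0),\\
g(P_U)&=\max_{p_V}J\big((1-P_U)\delta+P_Up_V\big).\label{eq:g}
\end{align}
From information theory, we use only the chain rule, the data processing inequality, Fano's inequality, and the fact that $J$ is continuous and concave \cite[Ch.~2]{ct}.

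\section{Capacity}
We first state the theorem and carry out the optimization over $P_U$. We then prove achievability and the converse.

\subsection{The Capacity}
\begin{theorem}[Zlatanov, Jamali, and Schober \cite{zjs}]\label{thm}
The channel of Section~\ref{sec:model} has capacity
\begin{equation}\label{eq:C}
C=\max_{0\le P_U\le1}\min\{C_1(1-P_U),\ g(P_U)\}.
\end{equation}
The maximum is attained at $P_U^*=\min\{P_U',P_U''\}$, where $P_U'$ is the smallest solution of
\begin{equation}\label{eq:cross}
C_1(1-P_U)=g(P_U),
\end{equation}
and $P_U''$ is any solution of
\begin{equation}\label{eq:stat}
\frac{d}{dP_U}\,g(P_U)=0,
\end{equation}
or $P_U''=1$ if there is none. If $P_U^*=P_U'$, the two terms in \eqref{eq:C} are equal at $P_U^*$. If $P_U^*=P_U''$, then $C=g(P_U'')=\max_qJ(q)$, the capacity of the second hop.
\end{theorem}

The statement in \cite{zjs} presumes that \eqref{eq:cross} and \eqref{eq:stat} each have exactly one solution. The wording above also covers the other cases; the choice of the smallest $P_U'$ appears in \cite{ext}.

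\begin{IEEEproof}
By \eqref{eq:split}, the number $C$ defined in \eqref{eq:C} equals
\begin{equation}\label{eq:Cq}
C=\max_q\min\{C_1q(0),\ J(q)\}.
\end{equation}
Sections~\ref{sec:ach} and~\ref{sec:conv} show that \eqref{eq:Cq} is the capacity. Here we locate $P_U^*$.

The function $g$ is continuous, since \eqref{eq:g} maximizes a continuous function over a fixed compact set. It is concave, since it is the maximum of the concave function $J$ under the linear constraint $q(0)=1-P_U$. Moreover, $g\ge0$ and $g(0)=0$.

We claim that $P_U''$ maximizes $g$. A solution of \eqref{eq:stat} does so by concavity. Conversely, suppose that $P_0\in(0,1)$ maximizes $g$. Fix a $p_V$ that is optimal at $P_0$, and let $h(P)=J((1-P)\delta+Pp_V)$. This function is differentiable on $(0,1)$, because each output probability is affine in $P$ and is either positive or zero throughout that interval. Since $h\le g\le g(P_0)=h(P_0)$, both $h$ and $g$ have derivative zero at $P_0$. Hence, if \eqref{eq:stat} has no solution, the maximum of $g$ is at an endpoint, and $g(1)\ge g(0)$ proves the claim.

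Let $f(P)=C_1(1-P)$. Since $f(0)\ge g(0)$ and $f(1)\le g(1)$, the smallest crossing point $P_U'$ exists, and $g\le f$ on $[0,P_U']$. Thus $\min\{f,g\}$ takes the value $g(P_U^*)$ at $P_U^*$. If $P_U^*=P_U''$, this value is $\max g=\max_qJ(q)$, which $\min\{f,g\}$ cannot exceed. Otherwise $P_U^*=P_U'<P_U''$. Then $g\le g(P_U')$ to the left of $P_U'$ by concavity, and $f\le f(P_U')=g(P_U')$ to its right. In both cases, $P_U^*$ is optimal and $C=g(P_U^*)$.
\end{IEEEproof}

\subsection{Achievability of the Capacity}\label{sec:ach}
Both hops are handled by the following lemma.

\begin{lemma}\label{lem}
Let $X,Y$ be random variables on finite alphabets, let $0<R<I(X;Y)$, and let $M=\lceil2^{kR}\rceil$. Draw words $\mathbf X(1),\dots,\mathbf X(M)$ of length $k$, with all letters independent and distributed as $X$. Fix $w$, and suppose that the pair $(\mathbf X(w),\mathbf Y)$ consists of $k$ independent copies of $(X,Y)$ and is independent of the other words. Then maximum likelihood decoding of $w$ from $\mathbf Y$ fails with probability at most $\epsilon_k$, where $\epsilon_k\to0$ and $\epsilon_k$ does not depend on $w$.
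\end{lemma}

\begin{IEEEproof}
The decoder chooses an index $m$ that maximizes
\[
L_m=\prod_{j=1}^k\frac{p(Y_j|X_j(m))}{p(Y_j)} .
\]
Condition on $(\mathbf X(w),\mathbf Y)$. For $m\ne w$, the mean of $L_m$ is $1$, so Markov's inequality shows that $L_m\ge L_w$ has probability at most $1/L_w$. There are at most $2^{kR}$ such indices, so the decoder fails with probability at most
\[
\epsilon_k=\mathbb E\big[\min\{1,\,2^{kR}/L_w\}\big].
\]
By the law of large numbers, $\frac1k\log L_w\to I(X;Y)>R$ in probability. Hence $\epsilon_k\to0$.
\end{IEEEproof}

\textit{Rates:} We may assume $C>0$. Fix $0<R<C$. Let $X_1$ have a PMF that attains $C_1$, and let $X_2$ be \emph{independent} of $X_1$, with a PMF $q$ that attains \eqref{eq:Cq}. The relay knows its own input, so we regard the pair $(X_2,Y_1)$ as the output of the first hop. By independence and \eqref{eq:hd},
\begin{align}
I(X_1;X_2,Y_1)&=I(X_1;Y_1|X_2)=C_1q(0)>R,\label{eq:hop1}\\
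I(X_2;Y_2)&=J(q)>R.\label{eq:hop2}
\end{align}

\textit{Codebooks:} Let $M=\lceil2^{kR}\rceil$. Draw $M$ source words $\mathbf X_1(w)$ and $M$ relay words $\mathbf X_2(v)$ of length $k$. All letters are independent, and they are distributed as $X_1$ and $X_2$, respectively.

Consider one block of $k$ channel uses in which the source sends $\mathbf X_1(w)$ and the relay sends $\mathbf X_2(v)$. The relay decodes $w$ from $(\mathbf X_2(v),\mathbf Y_1)$, and the destination decodes $v$ from $\mathbf Y_2$, both by maximum likelihood. For given codebooks, let $e(w,v)$ be the probability that at least one of them fails.

With the codebooks random, the block consists of $k$ independent copies of $(X_1,X_2,Y_1,Y_2)$ and is independent of all words that were not sent. By \eqref{eq:hop1} and \eqref{eq:hop2}, Lemma~\ref{lem} applies to the pairs $(X_1,(X_2,Y_1))$ and $(X_2,Y_2)$. Adding the two bounds gives
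\begin{equation}\label{eq:block}
\mathbb E\,e(w,v)\le\eta_k\quad\text{for all }w,v,\qquad \eta_k\to0 .
\end{equation}

\textit{Encoding, Transmission, and Decoding:} Fix $N$. The message is $(w_1,\dots,w_N)\in\{1,\dots,M\}^N$, and we set $w_0=w_{N+1}=\hat w_0=1$. In block $b=1,\dots,N+1$, the source sends $\mathbf X_1(w_b)$ and the relay sends $\mathbf X_2(\hat w_{b-1})$. At the end of the block, the two decoders above produce the relay's estimate $\hat w_b$ of $w_b$ and the destination's estimate of $w_{b-1}$.

Fix the codebooks and the message. If no decoder has failed before block $b$, then $\hat w_{b-1}=w_{b-1}$. Since the channel is memoryless, the first failure therefore occurs in block $b$ with probability at most $e(w_b,w_{b-1})$, and
\[
\Pr\{\text{error}\}\le\sum_{b=1}^{N+1}e(w_b,w_{b-1}).
\]
Now average over the message and the codebooks. By \eqref{eq:block}, some pair of codebooks has $P_e\le(N+1)\eta_k$. For a given length $n$, take $k=\lfloor n/(N+1)\rfloor$ and leave the remaining channel uses idle. Letting $n\to\infty$ shows that $RN/(N+1)$ is achievable. Since $N$ and $R<C$ are arbitrary, the capacity is at least $C$.

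\begin{remark}
The source never consults the relay's codeword. If one wishes it to be silent while the relay transmits, as in \cite{zjs}, it may suppress its symbols at the non-zero positions of $\mathbf X_2(w_{b-1})$. By \eqref{eq:nolink} and \eqref{eq:hd}, this does not change $e(w,v)$.
\end{remark}

\subsection{Converse}\label{sec:conv}
Take any code of length $n$. Let $q_i$ be the PMF of $X_{2i}$, and let $\bar q=\frac1n\sum_{i}q_i$. We bound $I(W;Y_2^n)$ once for each hop.

For the first hop, \eqref{eq:deg} gives
\[
p(y_2^n|w,y_1^n)=\prod_{i=1}^np\big(y_{2i}\,|\,y_{1i},x_{2i}(y_1^{i-1})\big),
\]
so $W\to Y_1^n\to Y_2^n$ is a Markov chain. Now condition on a value of $Y_1^{i-1}$, which fixes $X_{2i}$. If $X_{2i}\ne0$, then $Y_{1i}=0$ carries no information. If $X_{2i}=0$, then $Y_{1i}$ depends on $W$ only through one use of the channel $p(y_1|x_1,x_2=0)$, and so carries at most $C_1$ bits about $W$. Hence
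\begin{align}
I(W;Y_2^n)&\le I(W;Y_1^n)=\sum_{i=1}^nI(W;Y_{1i}|Y_1^{i-1})\nonumber\\
&\le\sum_{i=1}^nC_1q_i(0)=nC_1\bar q(0).\label{eq:cut1}
\end{align}

For the second hop, \eqref{eq:nolink} shows that $(W,Y_2^{i-1})\to X_{2i}\to Y_{2i}$ is a Markov chain. The chain rule, data processing, and the concavity of $J$ then give
\begin{align}
I(W;Y_2^n)&\le\sum_{i=1}^nI(W,Y_2^{i-1};Y_{2i})\nonumber\\
&\le\sum_{i=1}^nJ(q_i)\le nJ(\bar q).\label{eq:cut2}
\end{align}

The same PMF $\bar q$ appears in \eqref{eq:cut1} and \eqref{eq:cut2}. By Fano's inequality and \eqref{eq:Cq},
\[
(1-P_e)\log|\mathcal W|-1\le I(W;Y_2^n)\le nC .
\]
Dividing by $n$ and letting $n\to\infty$ with $P_e\to0$ shows that no rate above $C$ is achievable. This completes the proof of Theorem~\ref{thm}.

\section{Application Example: Binary Symmetric Links}
Let the two links be independent binary symmetric channels with crossover probabilities $\varepsilon_1$ and $\varepsilon_2$, and let $H$ be the binary entropy function. Then $C_1=1-H(\varepsilon_1)$ and
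\[
g(P_U)=H\big(\varepsilon_2+(1-2\varepsilon_2)P_U\big)-H(\varepsilon_2).
\]
We may take $P_U''=1/2$, and Theorem~\ref{thm} yields Corollary~1 of \cite{zjs}. For error-free links, \eqref{eq:cross} reads $1-P_U=H(P_U)$. Its solutions are $P_U\approx0.2271$ and $P_U=1$, and the smaller one gives the known value $C\approx0.7729$. In the code of Section~\ref{sec:ach}, the source then simply uses a random code for a binary erasure channel with erasure probability about $0.2271$.

\section{Conclusions}
We have given a self-contained proof of the capacity theorem of \cite{zjs} for the finite-alphabet, physically degraded two-hop HD relay channel. The source does not need to track the relay's schedule, because coding against the resulting erasures costs no rate. With this observation, both halves of the theorem follow from point-to-point arguments, and the two hops are linked only by the probability that the relay is silent.

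\end{document}
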